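# Causal Markov Boundaries under Finite-State Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

To choose a treatment for a patient, we would like to predict the post-intervention outcome from every covariate that is informative about it. With unrestricted latent confounders this prediction is often not identifiable, and causal Markov boundaries restore identifiability by giving up covariates. We study models with independent finite-state confounders and generic parameters, in which the observed variables, including the treatment, have enough levels. For pre-treatment covariates, we find a single graphical obstruction, which we call a masked path. If there is none, a linear-algebraic procedure computes the full prediction from the observational distribution, without knowing the graph. This covers every graph that has a backdoor set. If there is one, then for suitable finite-state confounders and any treatment with enough levels, no set of covariates gives an identifiable prediction. The criterion extends to mediators and to several treatments and outcomes, provided each treatment has sufficiently many levels and at most one child in its district that inherits all of its parents. We also give a sufficient condition for binary treatments.

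## 1 Introduction

Personalized treatment requires a model of an outcome $Y$ after an intervention on a treatment $X$, given covariates $\mathbf V$. The smallest set of variables that gives the best such model is the interventional Markov boundary (IMB). Triantafillou, Jabbari and Cooper (2021) observed that this model may not be identifiable from observational data, even when the average effect is. Their example is

$$X\leftrightarrow A\leftrightarrow B\leftrightarrow Y,\qquad X\to Y. \tag{1}$$

Both covariates are informative, but $P(Y|do(X),A,B)$ is not identifiable. They therefore defined causal Markov boundaries (CMBs), the most informative sets that keep the prediction identifiable. A CMB need not be unique and may lose information. When the graph is unknown, their method relies on experimental data.

These difficulties arise for confounders with arbitrary state spaces. Many confounders, such as a genotype or a disease subtype, have few states. Proxy methods exploit this in particular graphs, and Allman et al. (2015) asked for graphical identification rules for finite-state models. We give a necessary and sufficient rule for predicting $Y$ under $do(X)$. The answer is all or nothing (Table 1).

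| Confounders | Graph | Identifiable predictions |
|---|---|---|
| Unrestricted | Has a backdoor set | Those based on a CMB; possibly not the one based on the IMB |
| Finite-state, any cardinalities | No masked path | All, without knowledge of the graph |
| Finite-state, worst-case cardinalities | Has a masked path | None |

*Table 1: Prediction from pre-treatment covariates. The last two rows assume generic parameters and enough observed levels.*

We make three contributions.

- For pre-treatment covariates, we characterize the graphs in which the IMB prediction is generically identifiable for all finite-state confounders, given enough levels. The graph on the covariates is arbitrary, and a confounder may have any number of children (Sec. 3.1).
- We extend the characterization to general queries $P(\mathbf Y|do(\mathbf X))$, for treatments with many levels and under one restriction on their children (Sec. 3.2). We also give a sufficient condition that allows binary treatments (Sec. 3.3).
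- For pre-treatment covariates and no masked path, we compute the prediction from the observational distribution and a bound on the latent states of $X$ and $Y$ (Sec. 4).

## 2 Preliminaries

Let $\mathcal G$ be an acyclic directed mixed graph on observed variables $\mathbf O$. We write $Pa(A)$ for the observed parents of $A$, and $Fa(A)=Pa(A)\cup\{A\}$ for its family. The district of $A$ consists of the nodes joined to $A$ by bidirected paths.

A **finite-state model** over $\mathcal G$ specifies mutually independent latent variables without parents. Each has finitely many states, at least two, and any set of observed children. Two observed variables share a latent parent exactly when they are joined by a bidirected edge. For an observed variable $A$:

- $k_A\ge2$ is its number of levels;
- $d_A$ is the number of joint states of its latent parents $U_A$;
- $N_A$ is the number of configurations of $Pa(A)$.

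The parameter $\theta$ consists of the latent distributions and the tables $f_A(\mathbf o,u)=P(a|pa(A),u_A)$. For $\mathbf C\subseteq\mathbf O$, let

$$Q[\mathbf C](\mathbf o)=\mathbb E\prod_{A\in\mathbf C}f_A(\mathbf o,U).$$

The observational distribution is $P=Q[\mathbf O]$, and $Q[\mathbf O\setminus\mathbf X]$ is the distribution under $do(\mathbf X)$. We use a result of Tian and Pearl (2003): $Q[\mathbf C]$ is the product of the $Q[\Delta]$ over the districts $\Delta$ of the subgraph on $\mathbf C$, and each $Q[\Delta]$ is a product of ratios of marginals of $Q[\mathbf C]$.

We call $\theta$ **generic** if its free coordinates are algebraically independent over $\mathbb Q$. Almost every $\theta$ is generic. A quantity is **generically identifiable** if, for almost every $\theta$, all parameters of the model that induce the same $P$ give it the same value.

Except in Sec. 3.2, we work in the setting of Triantafillou et al. (2021).

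**Assumption 2.1.** $\mathbf O=\mathbf V\cup\{X,Y\}$, the edge $X\to Y$ is present, and no covariate in $\mathbf V$ is a descendant of $X$ or $Y$.

A backdoor set is a subset of $\mathbf V$ that m-separates $X$ and $Y$ once $X\to Y$ is removed.

## 3 Markov Boundaries and Masked Paths

A set $\mathbf W\cup\{X\}$ is a CMB if three conditions hold:

1. $P(Y|do(X),\mathbf W)$ is identifiable.
2. Adding covariates either leaves this prediction unchanged or makes it unidentifiable.
3. No proper subset of $\mathbf W$ gives the same prediction.

We define a **generic CMB** in the same way, using generic identifiability in a finite-state model.

### 3.1 Characterization

A collider on a bidirected path creates bias when we condition on it. It also reveals something about the latent variables next to it. This information is useful if the collider's mechanism can vary while the relevant parents of the endpoints stay fixed. The next definition describes the paths on which no collider has this property.

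**Definition 3.1.** Let $X\to B$ be an edge. We call $B$ an **heir** of $X$ if $Pa(X)\subseteq Pa(B)$. The **mask** of the edge is $Pa(B)$ if $B$ is an heir, and $Pa(X)$ otherwise. A **masked path** for the edge is a bidirected path from $X$ to $B$ such that the family of every interior node is contained in the mask.

The edge $X\leftrightarrow B$ is always a masked path. One graph search decides whether a masked path exists. All proofs are in the supplement.

**Theorem 3.2.** *Let Assumption 2.1 hold.*

*(a) Suppose $X\to Y$ has no masked path, and let $d\ge2$. Then $P(Y|do(X),\mathbf V)$ is generically identifiable in every finite-state model over $\mathcal G$ in which $d_X,d_Y\le d$ and all observed variables have more than $d^2$ levels.*

*(b) Suppose $X\to Y$ has a masked path. Then there are finite-state latent variables, one per bidirected edge, with the following property. For all numbers of levels with $k_X>d_XN_X$, and every $\mathbf W\subseteq\mathbf V$, $P(Y|do(X),\mathbf W)$ is not generically identifiable.*

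Part (a) bounds only the latent parents of $X$ and $Y$. The other confounders may have far more states than the observed variables.

**Corollary 3.3.** *In case (a), the IMB is the unique generic CMB. In case (b), there is no generic CMB. A graph that has a backdoor set, or a CMB in the original sense, has no masked path for $X\to Y$.*

### 3.2 Mediators and several treatments

We now drop Assumption 2.1. Let $\mathbf X$ and $\mathbf Y$ be disjoint sets of treatments and outcomes. Let $\mathbf D$ consist of $\mathbf Y$ and its ancestors in the graph with $\mathbf X$ deleted. Fix a topological order.

**Theorem 3.4.**

*(a) Suppose no edge from $\mathbf X$ to $\mathbf D$ has a masked path. Suppose also that each treatment has at most one heir that lies both in $\mathbf D$ and in the treatment's district. Then for every choice of finite-state latent variables over $\mathcal G$, there is a number $\kappa$ such that $P(\mathbf Y|do(\mathbf X))$ is generically identifiable whenever:*

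- *every observed variable has at least $\kappa$ levels; and*
- *the number of levels of each treatment exceeds a threshold that depends only on $\mathcal G$, the latent variables, and the numbers of levels of the non-treatments and the earlier treatments.*

*(b) Suppose an edge $X\to B$ from $\mathbf X$ to $\mathbf D$ has a masked path. Then there are finite-state latent variables, one per bidirected edge, for which $P(\mathbf Y|do(\mathbf X))$ is not generically identifiable whenever $k_X>d_XN_X$.*

The inequality in (b) is a threshold of the kind allowed in (a). Under the restriction on heirs, masked paths therefore play the role that hedges play for unrestricted confounders. The restriction holds, for example, if each treatment has one child, or has a parent that is not a parent of any of its children.

### 3.3 Treatments with few levels

Theorem 3.2(a) fails if the treatment is allowed to be binary (Sec. 6). However, a treatment with few levels can compensate by having many parent configurations.

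**Theorem 3.5.** *Let Assumption 2.1 hold, and let $\Delta$ be the district of $X$. Let $e$ be the number of free parameters in the tables of $\Delta\setminus\{X\}$ and in the distributions of the latent parents of $\Delta$. Suppose $N_X>e$. Suppose also that $k_Y\ge d_Y$, or that $Y$ has a parent outside $Fa(X)$ with more than $d_X$ levels. Then $P(Y|do(X),\mathbf V)$ is generically identifiable.*

This result holds for every $k_X\ge2$, and it allows $X\leftrightarrow Y$.

## 4 Learning the prediction without the graph

Write $p(\mathbf v,x')$ for the vector $(P(\mathbf v,x',y))_y$. Our method looks for matrices that turn the outcome distribution of patients who received $x'$ into the distribution they would have had under $x$.

The idea is as follows. If there is no masked path, certain linear relations among treatment levels in $P(\mathbf V,X)$ also hold jointly with the latent parents of $Y$. The counterfactual distributions must then satisfy the same relations, and these relations determine them.

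**Algorithm 1: PredictIMB**

*Input:* $P(\mathbf V,X,Y)$ and a bound $d$. *Output:* $P(Y|do(X),\mathbf V)$.

1. For each covariate $Z$, hold the other covariates at arbitrary values. Put $Z$ in $\mathbf S$ if the matrix $[P(\mathbf v,x)]_{z,x}$ has rank greater than $d$. Holding $x$ fixed as well, put $Z$ in $\mathbf T$ if $[P(\mathbf v,x,y)]_{z,y}$ has rank greater than $d$.
2. Set $\mathbf C=\mathbf T$ if $\mathbf S\subseteq\mathbf T$, and $\mathbf C=\mathbf S$ otherwise. For each value $\mathbf c$, compute
$$\Lambda(\mathbf c)=\Big\{\lambda:\ \sum_{x'}\lambda_{x'}P(\mathbf v,x')=0\text{ for all }\mathbf v\text{ with }\mathbf v_{\mathbf C}=\mathbf c\Big\}.$$
3. For each $x$ and each value $\mathbf t$ of $\mathbf T$, find $k_Y\times k_Y$ matrices $(H_{x'})_{x'}$, with $H_x$ the identity, such that
$$\sum_{x'}\lambda_{x'}H_{x'}\,p(\mathbf v,x')=0\quad\text{whenever }\mathbf v_{\mathbf T}=\mathbf t\text{ and }\lambda\in\Lambda(\mathbf v_{\mathbf C}).\tag{2}$$
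4. Return
$$P(\cdot|do(x),\mathbf v)=\frac1{P(\mathbf v)}\sum_{x'}H_{x'}\,p(\mathbf v,x').\tag{3}$$

**Theorem 4.1.** *Under the conditions of Theorem 3.2(a), and for generic $\theta$, system (2) is solvable, and every solution makes (3) correct. Moreover, $\mathbf W$ is a backdoor set if and only if $P(Y|do(X),\mathbf W)=P(Y|X,\mathbf W)$.*

Under these conditions, it is enough to know that some backdoor set exists. The observational distribution then reveals all of them.

## 5 Related work

**Markov boundaries and covariate selection:** The IMB and CMBs are due to Triantafillou et al. (2021). Entner et al. (2013) and Shah et al. (2022) certify adjustment sets through conditional independence tests. The latter note that their method cannot find the valid set in the m-bias graph. Our method uses rank information, which such tests ignore.

**Identifiability:** Shpitser and Pearl (2006) and Huang and Valtorta (2006) give complete criteria for unrestricted confounders. Generic identification in linear models is studied by Brito and Pearl (2002) and Foygel et al. (2012).

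**Proxy variables:** The closest work is that of Kuroki and Pearl (2014) and Miao et al. (2018). Passing a linear relation from a proxy to a latent variable, and then to the outcome, is an idea we take from them. The proximal ID algorithm (Shpitser et al., 2023) combines it with do-calculus and gives sufficient conditions in general graphs. These methods assign proxy roles to variables in advance. Algorithm 1 needs no such assignment, and our criterion has a converse.

**Discrete latent variables:** Allman et al. (2009, 2015), Gordon et al. (2023) and Saha et al. (2026) recover the components of a latent mixture, and the last three works use them for causal inference. In our models the components need not be identifiable, so we identify the query directly. One of our counterexamples changes basis on a latent variable, a device familiar from tensor networks (Molnár et al., 2018).

## 6 Examples

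**Colliders need not be discarded.** Graph (1) has no masked path. If $X$ and $Y$ each have one binary latent parent, five levels per observed variable suffice to identify $P(Y|do(X),A,B)$. The same holds for $P(Y|do(X),M)$ in the m-bias graph $X\leftrightarrow M\leftrightarrow Y$, $X\to Y$.

**Identification without a backdoor set.** Take $Z\to X\to Y$, $X\leftrightarrow A\leftrightarrow Y$ and $A\to Y$. There is no backdoor set, but the mask is $\{Z\}$, so Theorem 3.2(a) applies. Adding $Z\to Y$ makes $Y$ an heir and masks the path.

**The criterion depends on the query.** Take $X\to M\to Y$, $A\to Y$ and $X\leftrightarrow A\leftrightarrow M\leftrightarrow Y$. Do-calculus identifies neither $P(Y|do(X))$ nor $P(Y|do(M))$. Theorem 3.4(a) applies to the first, and Theorem 3.4(b) to the second.

**Two treatment levels can be too few.** In the m-bias graph, let $X$ and the latent variables $U_1,U_2$ be binary. Generically,

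$$g_m(x,u_2)=\mathbb E[P(x|U_1)P(m|U_1,u_2)]$$

is an invertible linear function of $P(m|\cdot,\cdot)$. Let $\chi(U_2)\neq0$ have mean zero, and put $\mathsf Tg=\chi\,\mathbb E[\chi g]$. Apply $1+\varepsilon\mathsf T$ to each $g_m(2,\cdot)$, and its inverse to each $P(y|X=2,\cdot)$. Since $\mathsf T$ is self-adjoint and kills constants, $P$ and all normalizations are preserved. But $P(y,m|do(X=1))$ changes by

$$\varepsilon\,\mathbb E[\chi\, g_m(2,U_2)]\;\mathbb E[\chi\, P(y|X=1,U_2)],$$

which is generically nonzero.

## 7 Discussion

With finite-state confounders, generic parameters and enough levels, a graph that identifies the average effect by adjustment also identifies the best personalized prediction.

The results have three limits. First, the converses use worst-case cardinalities, so a masked path need not prevent identification in a particular model. Second, we have not proved Theorem 3.4(a) without the restriction on heirs, and its thresholds are very large. Third, the results concern population distributions. Low-rank tables are not generic, and estimation may be unstable near them. Finite-sample guarantees and a complete criterion for binary treatments remain open.

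---

# Supplementary Materials

## A Proofs

We allow complex parameters, subject to the usual sums being one. A tuple is *generic over a field* if its free coordinates are algebraically independent over that field. Any $k_A-1$ probabilities in a conditional distribution of $A$ can serve as its free coordinates. A polynomial over $\mathbb Q$ that is nonzero at some parameter is nonzero at every generic one. The *factor* of $A$ at $\mathbf o$ is the vector $f_A(\mathbf o,\cdot)\in\mathbb C^{d_A}$.

**Lemma A.1.**

1. *Let $q$ be a polynomial in $\theta$ over $\mathbb Q$. If, at a generic $\theta$, it lies in the field generated by the entries of $P$, then it is generically identifiable.*
2. *Let tuples $\zeta^1,\dots,\zeta^m$ be jointly generic over $F$, and let $F'$ have transcendence degree at most $e$ over $F$. Then all but at most $e$ of the tuples are individually generic over $F'$.*
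3. *Let $\Theta$ be a rational map over $F$ into a space of dimension at most $m$, and let $\zeta^1,\dots,\zeta^m$ be jointly generic over $F$. Then the vectors $\Theta(\zeta^i)$ span the linear span of the image of $\Theta$.*

*Proof.* (1) We have $q\,h(P)=g(P)$ for polynomials $g,h$ with $h(P)\ne0$. By genericity this is an identity in $\theta$, so it determines $q$ wherever $h(P)\neq 0$.

(2) Passing from $F$ to $F'$ lowers the transcendence degree of the collection by at most $e$. It lowers it by at least the number of exceptional tuples.

(3) If the first $i$ vectors span a proper subspace, the image is not contained in that subspace. The next tuple is generic over the previous ones, so its value lies outside the subspace. ∎

Fix values $\mathbf c$ of a set $\mathbf C$, and call a node *free* if its family is not contained in $\mathbf C$. A *diagonal* of length $m$ is a list of $m$ extensions of $\mathbf c$ that differ pairwise in every variable outside $\mathbf C$.

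Suppose those variables have more than $m$ levels. Then the factors of the free nodes along a diagonal use distinct table entries, and they exhaust no conditional distribution. They are therefore jointly generic over the parameters of the latent variables and of the other nodes, so Lemma A.1(3) applies to them.

**Lemma A.2.** *Let $\theta$ be generic and $X,B\in\Delta\subseteq\mathbf O$. Define matrices $M(\mathbf o)$ by*

$$a^\top M(\mathbf o)\,b=\mathbb E\Big[a(U_X)\,b(U_B)\prod_{A\in\Delta\setminus\{X,B\}}f_A(\mathbf o,U)\Big].$$

*Suppose every bidirected path from $X$ to $B$ in $\Delta$ has a free interior node, and all variables outside $\mathbf C$ have more than $d_Xd_B$ levels. Then the matrices $M(\mathbf o)$ with $\mathbf o$ extending $\mathbf c$ span a nonzero space of the form*

$$J\otimes I=\operatorname{span}\{ji^\top:j\in J,\ i\in I\}.$$

*Any diagonal of length $d_Xd_B$ gives the same span, and $\mathbf 1^\top i\neq0$ for some $i\in I$. If $X$ and $B$ are joined by a bidirected path in $\Delta$, then $\dim J\ge2$.*

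*Proof.* Call a latent variable *exposed* if it has a free child in $\Delta\setminus\{X,B\}$. Products of arbitrary factors for those free nodes span all functions of the exposed variables. By Lemma A.1(3), the required span is thus generated by the matrices $M_\omega$ in which this product is replaced by the indicator of a joint state $\omega$ of the exposed variables.

Consider $X$, $B$ and the non-free nodes of $\Delta$. Split them into the bidirected component of $X$, that of $B$, and the rest. The two components are distinct, and no latent variable has children in two parts. Hence

$$M_\omega=c_{\omega_3}\,j_{\omega_1}i_{\omega_2}^\top,$$

where the three parts of $\omega$ range independently. For positive parameters, $c_{\omega_3}$, $\mathbf 1^\top j_{\omega_1}$ and $\mathbf 1^\top i_{\omega_2}$ are positive, so they are nonzero generically. This proves all but the last claim.

For the last claim, take a shortest sequence $U_0,A_1,U_1,\dots,A_l,U_l$ in which $U_0$ is a parent of $X$, each $A_h\ne X$ lies in the component of $X$ and is a child of $U_{h-1}$ and $U_h$, and $U_l$ is exposed. A path from $X$ to $B$ provides such a sequence. Set the factor of $A_h$ to the indicator of $U_{h-1}=U_h$, and all other factors to one. The vectors $j$ for $U_l=1$ and $U_l=2$ are then nonzero and have disjoint supports. They are therefore independent generically. ∎

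**Proof of Theorem 4.1.** If $Z\notin Pa(X)$, the first matrix in step 1 factors through $U_X$, so its rank is at most $d$. If $Z\in Pa(X)$, the entries of a $(d+1)\times(d+1)$ submatrix are nonzero linear forms in disjoint sets of free parameters of $X$. That submatrix is nonsingular. The same argument applies to $Y$. Hence $\mathbf S=Pa(X)$ and $\mathbf T=Pa(Y)\setminus\{X\}$, and $\mathbf C$ is the mask with $X$ removed.

Let $a_{x'}$ be the factor of $X$ at $(x',\mathbf v_{\mathbf S})$. Let $\Gamma_{x'}$ be the matrix $[P(y|x',\mathbf t,u_Y)]_{y,u_Y}$, which has full column rank. Take $M(\mathbf v)$ from Lemma A.2 with $B=Y$ and $\Delta=\mathbf O$. Then

$$p(\mathbf v,x')=\Gamma_{x'}M(\mathbf v)^\top a_{x'},\qquad P(\mathbf v,x')=a_{x'}^\top M(\mathbf v)\mathbf 1,\qquad P(\cdot,\mathbf v|do(x))=\Gamma_xM(\mathbf v)^\top\mathbf 1.$$

*Existence.* Fix $\mathbf c$. This fixes the vectors $a_{x'}$, because $\mathbf S\subseteq\mathbf C$. There is no masked path, so the matrices $M(\mathbf v)$ span $J\otimes I$, and the vectors $M(\mathbf v)\mathbf 1$ span $J$. Therefore

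$$\lambda\in\Lambda(\mathbf c)\iff\sum_{x'}\lambda_{x'}a_{x'}\perp J\ \Longrightarrow\ \sum_{x'}\lambda_{x'}M(\mathbf v)^\top a_{x'}=0.\tag{4}$$

For $x'\ne x$, let $H^*_{x'}$ be $\Gamma_x$ times a left inverse of $\Gamma_{x'}$. Let $H^*_x$ be the identity. Then

$$H^*_{x'}\,p(\mathbf v,x')=\Gamma_xM(\mathbf v)^\top a_{x'}.$$

By (4), $H^*$ solves (2). Since $\sum_{x'}a_{x'}=\mathbf 1$, it makes (3) correct.

*Uniqueness of the output.* Let $H$ be another solution, and put $\Omega_{x'}=(H_{x'}-H^*_{x'})\Gamma_{x'}$. Then $\Omega_x=0$, and

$$\sum_{x'}\lambda_{x'}\Omega_{x'}M(\mathbf v)^\top a_{x'}=0\quad\text{for }\mathbf v_{\mathbf T}=\mathbf t,\ \lambda\in\Lambda(\mathbf v_{\mathbf C}).\tag{5}$$

Fix $x_1\ne x$. It suffices to show that $\Omega_{x_1}M(\mathbf v)^\top a_{x_1}=0$ for every $\mathbf v$ extending $\mathbf t$.

**Case 1: $\mathbf S\subseteq\mathbf T$.** Here $\mathbf c=\mathbf t$, so in (5) we may replace $M(\mathbf v)$ by any $ji^\top$ with $j\in J$ and $i\in I$.

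Choose $\dim J+1$ levels of $X$, including $x$ and $x_1$. By genericity, any $\dim J$ of the corresponding $a_{x'}$ are independent as functionals on $J$. Up to scale, they satisfy exactly one relation $\lambda$, and all its coefficients are nonzero. By (4), $\lambda\in\Lambda(\mathbf t)$.

For each coordinate $y$ and each $i\in I$, equation (5) says that $(\lambda_{x'}(\Omega_{x'}i)_y)_{x'}$ is also such a relation. It vanishes at $x$, so it is zero. Thus $\Omega_{x_1}$ vanishes on $I$, which contains $M(\mathbf v)^\top a_{x_1}$.

**Case 2: $\mathbf S\not\subseteq\mathbf T$.** Choose distinct levels $x_1,\dots,x_{d_X}$ other than $x$. Their factors form a basis, so $a_x=\sum_l\lambda_la_{x_l}$. This relation belongs to $\Lambda(\mathbf v_{\mathbf S})$. By (5), the linear map $(\Omega_{x_1},\dots,\Omega_{x_{d_X}})$ annihilates

$$\Theta=\big(\lambda_lM(\mathbf v)^\top a_{x_l}\big)_{l\le d_X}\in\mathbb C^{d_Xd_Y}$$

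for every $\mathbf v$ extending $\mathbf t$.

The vector $\Theta$ is a rational function of $a_x$, the $a_{x_l}$, and the factors of the covariates whose families are not contained in $\mathbf T$. Since $X$ has a parent outside $\mathbf T$ and $d_X+1<k_X$, these arguments are jointly generic along a diagonal. By Lemma A.1(3), the linear map annihilates the whole image of $\Theta$.

Now take the arguments at any $\mathbf v$, but replace $a_x$ by $a_{x_1}$. Then $\lambda=(1,0,\dots,0)$, which gives $\Omega_{x_1}M(\mathbf v)^\top a_{x_1}=0$.

*Backdoor sets.* A backdoor set satisfies the stated equality by Rule 2 of do-calculus. Suppose $\mathbf W$ is not a backdoor set. Almost all parameters of a discrete Bayesian network are faithful (Meek, 1995). Take positive faithful parameters for the network, including its latent variables, with $X\to Y$ removed. For them,

$$P(Y|do(X),\mathbf W)=P(Y|\mathbf W)\ne P(Y|X,\mathbf W).$$

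The equality is thus a nontrivial polynomial condition, and it fails generically. ∎

**Proof of Theorem 3.2.** Algorithm 1 only computes ranks and solves linear systems. Its output therefore lies in the field generated by $P$, and Lemma A.1(1) gives (a). Part (b) is Theorem 3.4(b) with $\mathbf Y=\mathbf W\cup\{Y\}$, because intervening on $X$ does not change $P(\mathbf W)$. The latent variables constructed in that proof do not depend on $\mathbf W$. ∎

**Proof of Corollary 3.3.** In case (a), every $\mathbf W$ satisfies the first CMB condition. The other two then say that $\mathbf W$ is a minimal set making $Y$ independent of the remaining covariates, given a randomized $X$. For a positive distribution this set is unique, and together with $X$ it is the IMB. In case (b), no set satisfies the first condition. Finally, a backdoor set or an ordinary CMB gives a prediction that is identifiable in every model over $\mathcal G$. By Theorem 3.2(b), this excludes a masked path. ∎

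**Proof of Theorem 3.5.** Since $P=Q[\Delta]\,Q[\mathbf O\setminus\Delta]$, it suffices to determine $Q[\Delta\setminus X]$ from $Q[\Delta]$. If $Y\notin\Delta$, we sum over $x$. So assume $Y\in\Delta$.

Let $\xi_{\mathbf s}$ be the table of $X$ at parent configuration $\mathbf s$, and let $\eta\in\mathbb C^e$ collect the other parameters. Let $\Phi_{\mathbf s}(\xi_{\mathbf s},\eta)$ be the part of $Q[\Delta]$ with that configuration. Its entries have the form $\xi_{\mathbf s}(x')^\top\rho(x',\mathbf w)$, where $\mathbf w$ lists the variables outside $Fa(X)$ and $\rho$ does not involve the table of $X$. As $\xi_{\mathbf s}$ varies, $\Phi_{\mathbf s}$ ranges over an affine space. Call its direction space $E_{\mathbf s}(\eta)$.

Fix a generic $\theta$, and put

$$C_{\mathbf s}=\{\delta\in\mathbb C^e:(\partial_\eta\Phi_{\mathbf s})\delta\in E_{\mathbf s}(\eta)\}.$$

We claim that $\bigcap_{\mathbf s'\ne\mathbf s}C_{\mathbf s'}\subseteq C_{\mathbf s}$. If this failed for one $\mathbf s$, it would fail for all, because relabeling levels preserves genericity. The resulting $N_X$ witnesses would be linearly independent, which contradicts $N_X>e$. So every vector in the image of the differential $d\Phi_\theta$ that is supported on $\mathbf s$ lies in $E_{\mathbf s}(\eta)$.

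Let $\theta'$ give the same $Q[\Delta]$. Varying $\xi'_{\mathbf s}$ produces an affine space through $\Phi(\theta)$ inside the image of $\Phi$. At a generic parameter, $d\Phi_\theta$ maps onto the tangent space of the Zariski closure of that image. Hence $E_{\mathbf s}(\eta')\subseteq E_{\mathbf s}(\eta)$.

Let $\xi^x$ be the table that always outputs $x$. By the inclusion, $\Phi_{\mathbf s}(\xi^x,\eta')=\Phi_{\mathbf s}(\xi,\eta)$ for some $\xi$ with $\sum_{x'}\xi(x')=\mathbf 1$. For $x'\ne x$, this gives $\xi(x')\perp\rho(x',\mathbf w)$ for all $\mathbf w$.

The span of the vectors $\rho(x',\mathbf w)$ over $\mathbf w$ does not depend on $x'$. If $k_Y\ge d_Y$, this holds because the factors of $Y$ span $\mathbb C^{d_Y}$ as $y$ varies. Otherwise, vary only the additional parent of $Y$. The factor of $Y$ is then a free argument in Lemma A.1(3), and no other factor involves $x'$.

Therefore $\xi(x)^\top\rho(x,\mathbf w)=\mathbf 1^\top\rho(x,\mathbf w)$. The left side is $Q[\Delta\setminus X]$ under $\theta'$, and the right side is its value under $\theta$. ∎

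## B Proof of the general criterion

**Proof of Theorem 3.4(b).** Let $X=A_0\leftrightarrow A_1\leftrightarrow\dots\leftrightarrow A_m=B$ be a masked path. Let $U_i$, with $r_i$ states, be the latent variable between $A_{i-1}$ and $A_i$. Give every other bidirected edge a binary latent variable. Denote these jointly by $U^\circ$, with $R^\circ$ joint states.

Fix a generic $\theta$, and recall that $P(\mathbf y|do(\mathbf x))=\sum_{\mathbf D\setminus\mathbf Y}Q[\mathbf D]$.

To show that certain polynomials are nonzero, we use the following *test parameter*. Choose a shortest directed path in $\mathbf D$ from $B$ to $\mathbf Y$. Each variable after $B$ on this path takes level 1 if its predecessor does, and level 2 otherwise. All other tables are uniform.

**Case 1: $B$ is an heir of $X$.** Every $A_i$ with $i<m$ has its family in $Pa(B)$, and so lies in $\mathbf D\cup\mathbf X$. Before choosing the latent variables, shorten the path to start at its last treatment. Its interior then lies in $\mathbf D$.

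Take $r_1>R^\circ$ and $r_{i+1}\ge r_iR^\circ$. Fix a configuration $\mathbf t$ of $Pa(B)$. This fixes the factors of $A_0,\dots,A_{m-1}$. Choose functions $h_1,\dots,h_m$ successively so that

$$\mathbb E h_1(U_1)=1,\qquad \mathbb E[h_1(U_1)f_X\mid U^\circ]=0,\qquad \mathbb E[h_{i+1}(U_{i+1})f_{A_i}\mid U_i,U^\circ]=h_i(U_i).$$

After repeated equations are removed, each linear system has no more equations than unknowns. It has full row rank by genericity, so it is solvable.

At the configuration $\mathbf t$, add $\varepsilon h_m(u_m)$ to the probability of $B=1$ and subtract it from that of $B=2$. For small $\varepsilon$ this gives a valid table. Conditional on $U^\circ$, the product $h_m\prod_{0<i<m}f_{A_i}$ has expectation one. Multiplied by $f_X$, it has expectation zero.

Hence $P$ is unchanged, while $Q[\mathbf D]$ changes at $\mathbf t$ by $\pm\varepsilon\,Q[\mathbf D\setminus\{A_1,\dots,A_m\}]$ for $B=1,2$. Choose $\mathbf x,\mathbf y$ consistent with $\mathbf t$, with the end of the directed path at level 1. The query changes by $\varepsilon$ times a polynomial that is nonzero at the test parameter, and hence at $\theta$.

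**Case 2: $B$ is not an heir of $X$.** A configuration $\mathbf s$ of $Pa(X)$ now fixes the interior factors. Take $r_m=2$ and $r_i\ge r_{i+1}R^\circ$.

Let $\mathcal H_i$ be the space of functions of $U_{i+1}$ and of those variables in $U^\circ$ that have a child among $A_0,\dots,A_i$. For $0<i<m$, multiplying by $f_{A_i}$ and averaging over $U_i$ maps $\mathcal H_{i-1}$ onto $\mathcal H_i$. Indeed, for each value of the off-path arguments of $\mathcal H_{i-1}$, this map is a generic matrix with $r_i$ columns and at most $r_{i+1}R^\circ$ rows. The composite $\Psi_{\mathbf s}:\mathcal H_0\to\mathcal H_{m-1}$ therefore has a right inverse $\Psi_{\mathbf s}^+$.

Let $\chi(1)=P(U_m=2)$ and $\chi(2)=-P(U_m=1)$, so that $\chi(U_m)$ has mean zero. Define

$$\mathsf Tg=\chi(U_m)\,\mathbb E_{U_m}g,\qquad \mathsf T^*g=\mathbb E_{U_m}[\chi g].$$

These operators are adjoint, $\mathsf T^2=0$, and $\mathsf T^*1=0$.

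Since $k_X>d_XN_X$, there is a small real vector $\mu\ne0$ with $\sum_x\mu_xP(x|\mathbf s,u_X)=0$ for all $\mathbf s$ and $u_X$. At $X=x$, set

$$f'_X=f_X+\mu_x\Psi_{\mathbf s}^+\mathsf T\Psi_{\mathbf s}f_X,\qquad f'_B=f_B-\mu_x\mathsf T^*f_B.$$

Both tables are valid. The distribution $P$ is unchanged, because $(1-\mu_x\mathsf T)(1+\mu_x\mathsf T)=1$.

The query does not involve $f_X$. It changes by $-\mu_x$ times the polynomial obtained by putting $\mathsf T^*f_B$ in place of $f_B$. Take the end of the directed path at level 1. This polynomial is nonzero at the test parameter modified so that $B=U_m$. Choosing $x$ with $\mu_x\ne0$ completes the proof. ∎

For part (a), we remove one treatment at a time. Let $\Delta$ contain $X$, and call the variables in $Pa(\Delta)\setminus\Delta$ *inputs*. The first lemma lets us ignore a minority of exceptional levels.

**Lemma B.1.** *Suppose any two generic complex parameters with the same $Q[\Delta]$ agree on more than half of the entries of $Q[\Delta\setminus X]$. Then $Q[\Delta\setminus X]$ is a rational function of $Q[\Delta]$.*

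*Proof.* Let $F\subseteq\mathbb Q(\theta)$ be the field generated by $Q[\Delta]$. Relabelings of levels act on $\mathbb Q(\theta)$, preserve $F$, and permute the entries $q_j$ of $Q[\Delta\setminus X]$ transitively. So if one entry is outside $F$, all are. They are then all transcendental or all algebraic over $F$.

In the first case, embed $\mathbb Q(\theta)$ in $\mathbb C$ over $F$, sending a transcendence basis to elements algebraically independent over $\mathbb Q(\theta)$. This moves every $q_j$.

In the second case, consider the normal closure of the field generated over $F$ by the $q_j$. A uniform element of its Galois group moves each $q_j$ with probability at least $1/2$. Some element therefore moves at least half of them. Extend it to an automorphism of $\mathbb C$.

In both cases the image of $\theta$ is generic and has the same $Q[\Delta]$. This contradicts the hypothesis. ∎

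**Lemma B.2.** *Let the subgraph on $\Delta$ be a single district containing $X$. Suppose $X$ has at most one heir in $\Delta$, and no edge from $X$ into $\Delta$ has a masked path.*

*Let $R$ be the number of joint states of all latent variables, $n=|\mathbf O|$, and $\kappa=5nR^{2n+1}$. Let $e$ count the free parameters of the latent variables and of the nodes of $\Delta$ other than $X$ and its children. If every variable has at least $\kappa$ levels and $k_X>4(e+1)$, then $Q[\Delta\setminus X]$ is a rational function of $Q[\Delta]$.*

*Proof.* Children and descendants of $X$ are taken in the subgraph on $\Delta$. Inputs have no factors and count as non-descendants. Let $\theta,\theta'$ be generic with the same $Q[\Delta]$. Primes refer to $\theta'$.

Let $\eta$ denote the $e$ parameters in the statement. Let $a_x$ collect the factors of $X$ at level $x$, and let $\beta_x$ collect the tables of its children given $X=x$. The part of $Q[\Delta]$ with $X=x$ is

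$$\Phi(a_x,\beta_x)=\Phi'(a'_x,\beta'_x).$$

The polynomial maps $\Phi,\Phi'$ do not depend on $x$, are linear in their first argument, and are defined over $F=\mathbb Q(\eta,\eta')$. The corresponding part of $Q[\Delta\setminus X]$ is $\Phi(\mathbf 1,\beta_x)$.

Call $x$ *good* if $(a_x,\beta_x)$ is generic over $F$. Applying Lemma A.1(2) to $k_X-1$ of the levels shows that at most $e+1$ levels are not good. This is less than a quarter of them. The existence of a good level gives:

$(\ast)$ Every polynomial equation over $F$ that holds on the image of $\Phi'$ also holds on the image of $\Phi$.

In Steps 1 and 2, we fix a configuration $\mathbf s$ of $Pa(X)$ and restrict all arrays to it. Thus $a$ is a single factor. Call a node *fixed* if its family lies in $Pa(X)$.

**Step 1: the treatment factor can be read off linearly.** Let $K$ be the bidirected component of $X$ among $X$ and the fixed nodes. Let $U_\partial$ be the latent variables that have children both in $K$ and in $\Delta\setminus K$. Their children outside $K$ are not fixed. Nor are they children of $X$, since that would give a masked path. Define

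$$\hat a(\omega)=\mathbb E\Big[1\{U_\partial=\omega\}\,a(U_X)\prod_{A\in K\setminus X}f_A\Big].$$

The array $\Phi(a,\beta)$ depends on $a$ only through $\hat a$. We now construct a linear map $\pi$ with $\pi\Phi(a,\beta)=\hat a$ for all $a$ and all tables $\beta$.

Let $A$ be a descendant of $X$ that is not a child. For each parent configuration, its factors span $\mathbb C^{d_A}$. We can therefore weight its levels, depending on its parents, so that the weighted sum of factors is any prescribed function of $U_A$.

Similarly, consider the product of the factors of the non-fixed non-descendants. By Lemma A.1(3), weights on a diagonal of the non-descendant variables outside $Pa(X)$ turn this product into any prescribed function of their latent parents.

Choose the prescribed functions so that their product is $1\{U_\partial=\omega\}$. Sum $\Phi(a,\beta)$ with these weights in reverse topological order, with the non-descendants last. Give weight one to every level of a child, so that its factor sums to one. The result is $c\,\hat a(\omega)$, where $c\ne0$ is the expected product of the fixed factors outside $K$. Dividing by $c$ defines $\pi$.

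The construction has three further properties.

- (i) Let $Z\notin Fa(X)$ be a variable that is not a child, and let $z$ be any level. We can choose $\pi$ so that it reads no entry with $Z=z$.
- (ii) Let $\mathbf E$ be the largest set of children whose parents all lie in $Fa(X)\cup\mathbf E$. If we hold $\mathbf E$ at a value $\mathbf b$ instead of summing over it, we get a linear map $\pi_{\mathbf b}$ with $\pi_{\mathbf b}\Phi(a,\beta)=c(\beta,\mathbf b)\,\hat a$. This holds because no child shares a latent parent with $K$. The scalar is generically nonzero.
- (iii) The sum of all entries of $\Phi(a,\beta)$ is a linear function of $\hat a$ that does not depend on $\beta$.

The same construction applies to $\theta'$.

**Step 2: one linear map relates the two treatment tables.** Put $L(\beta)a=\pi'\Phi(a,\beta)$. By $(\ast)$, this does not depend on which version of $\pi'$ we use. We show that it does not depend on $\beta$.

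First take the children $B\notin\mathbf E$ in topological order. Each has a parent $Z\notin Fa(X)\cup\mathbf E$. Consider the part of its table for one parent configuration, in which $Z=z$.

- If $Z$ is not a child, choose $\pi'$ as in (i). It does not read this part.
- If $Z$ is a child, then by induction $L$ does not depend on the table of $Z$. Replace that table by one that gives $z$ probability zero. This part of the table of $B$ then no longer appears in $\Phi$.

So $L$ does not depend on the table of $B$.

Now let $B\in\mathbf E$. Start from a generic $(a,\beta)$, and change the table of $B$ at only two of its levels. Choose $\mathbf b$ in which $B$ takes a third level. The vector $w=\pi'_{\mathbf b}\Phi(a,\beta)$ is unchanged. It is nonzero, as (ii) shows at a good $x$.

By (ii) and $(\ast)$, $L(\beta)a$ is a multiple of $w$ both before and after the change. By (iii) and $(\ast)$, a fixed linear function of $L(\beta)a$ equals the sum of the entries of $\Phi(a,\beta)$. That sum is nonzero and unchanged. Hence the two multiples are equal. Such changes span all directions in the table of $B$, so $L$ is constant.

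It follows that, for every level $x$, the vector $La_x$ equals $\hat a'_x$, with the hat computed under $\theta'$. The $a_x$ span $\mathbb C^{d_X}$, so we can lift $L$ to a matrix $\tilde L$ over $F$ such that $\tilde La_x-a'_x$ has zero hat under $\theta'$ for all $x$. Summing over $x$, we obtain, for all tables $\beta'$,

$$\Phi'(a'_x,\beta')=\Phi'(\tilde La_x,\beta'),\qquad \Phi'(\mathbf 1,\beta')=\Phi'(\tilde L\mathbf 1,\beta').\tag{6}$$

**Step 3: the treatment factor can be replaced.** Fix a good $x$, and values $\mathbf w$ of the variables outside $Fa(X)$. For each of these variables, choose $R^2$ levels that include its value in $\mathbf w$. Call the product of these sets the *box*.

Let $F_1$ be generated over $F$ by $\beta_x$ and by the primed factors of the non-heir children at $X=x$, on the box, for all $\mathbf s$. Each non-heir child misses a parent of $X$. These primed factors therefore have at most

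$$nR\cdot R^{2n}N_X/\kappa<N_X/4$$

entries. By Lemma A.1(2), the factor $a=a_x(\mathbf s)$ is generic over $F_1$ for more than three quarters of the configurations $\mathbf s$. For any such $\mathbf s$, we claim that

$$\Phi(\alpha,\beta_x)(\mathbf s,\mathbf w)=\Phi'(\tilde L\alpha,\beta'_x)(\mathbf s,\mathbf w)\quad\text{for all }\alpha.\tag{7}$$

By (6), this holds at $\alpha=a$. If there is no heir, both sides are linear forms over $F_1$, and (7) follows.

Suppose $B$ is the heir. Hold $Fa(B)$ at its values in $(x,\mathbf s,\mathbf w)$, and let $\mathbf o$ range over the box in the other variables. Let $b_0$ be the primed factor of $B$. In the notation of Lemma A.2,

$$\Phi(a,\beta_x)(\mathbf o)=(\tilde La)^\top M'(\mathbf o)\,b_0.$$

Everything here except $a$ and $b_0$ is defined over $F_1$. The edge $X\to B$ has no masked path, so the matrices $M'(\mathbf o)$ span $J\otimes I$ with $\dim J\ge2$.

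A factor with zero hat is orthogonal to $J$. Hence $\tilde La_{x'}$ and $a'_{x'}$ agree on $J$ for every $x'$. In particular, $\tilde La$ is nonzero on $J$, and $\alpha\mapsto(\tilde L\alpha)|_J$ maps onto the dual of $J$.

Choose $\alpha$ generic over $F_1(a,b_0)$. There are automorphisms of $\mathbb C$ over $F_1$ that send $a$ to $\alpha$ and to $a+\alpha$. Let $b_1$ and $b_2$ be the respective images of $b_0$. Apply these automorphisms to the last display, and use the linearity of its left side:

$$(\tilde La)^\top M'(\mathbf o)(b_0-b_2)+(\tilde L\alpha)^\top M'(\mathbf o)(b_1-b_2)=0.$$

We may replace $M'(\mathbf o)$ by any $ji^\top$ with $j\in J$ and $i\in I$. The functionals $\tilde La$ and $\tilde L\alpha$ are independent on $J$. So $b_0,b_1,b_2$ agree on $I$, and

$$\Phi(\alpha,\beta_x)(\mathbf o)=(\tilde L\alpha)^\top M'(\mathbf o)\,b_1=(\tilde L\alpha)^\top M'(\mathbf o)\,b_0.$$

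This proves (7) for generic $\alpha$, and hence for all $\alpha$.

Finally, put $\alpha=\mathbf 1$ in (7) and use (6). The two parameters agree on the entry $(x,\mathbf s,\mathbf w)$ of $Q[\Delta\setminus X]$. For each $\mathbf w$, this holds for more than half of the pairs $(x,\mathbf s)$. Lemma B.1 completes the proof. ∎

**Proof of Theorem 3.4(a).** Start with $\mathbf C=\mathbf O$, and remove the nodes outside $\mathbf D$ in reverse topological order. We show that $Q[\mathbf C]$ remains a rational function of $P$.

Let $A$ be the next node to be removed. All its children in $\mathbf C$ lie in $\mathbf D$. If $A$ is not a treatment, it has no such child, since otherwise it would belong to $\mathbf D$. Then $Q[\mathbf C\setminus A]=\sum_aQ[\mathbf C]$.

If $A$ is a treatment, let $\Delta$ be its district in the subgraph on $\mathbf C$. Both $Q[\Delta]$ and $Q[\mathbf C\setminus\Delta]$ are rational functions of $Q[\mathbf C]$, and

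$$Q[\mathbf C\setminus A]=Q[\Delta\setminus A]\,Q[\mathbf C\setminus\Delta].$$

The graphical hypotheses of Lemma B.2 hold for $\Delta$. Later treatments appear only as inputs. To compute a given entry, restrict each of them to $\kappa$ levels that include the required one. The number $e$ in Lemma B.2 then depends only on the graph, the latent variables, and the levels of the non-treatments and the earlier treatments. If $k_A>4(e+1)$, the lemma expresses this entry of $Q[\Delta\setminus A]$ rationally in $Q[\Delta]$.

At the end, $Q[\mathbf D]$ is a rational function of $P$, and so is its marginal $P(\mathbf Y|do(\mathbf X))$. Lemma A.1(1) gives generic identifiability. ∎
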